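\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\SkewTranspose}{\mathrm{SkewTranspose}}

\title{SquareSort: an analysis by concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit SquareSort, the randomized cache-oblivious sorting algorithm of Kouck\'y and Mat\v{e}jka.
We give a short proof of their theorem that it sorts $n$ distinct items using $O(1+\frac nB\max(1,\log_{M/B}n))$ IO's in expectation, when blocks have size $B$ and the cache has size $M\ge B^2$, larger than an absolute constant.
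Their tail estimates, worst-case time bound and separate probabilistic base case are replaced by one geometric sum and one application of Jensen's inequality.
\end{abstract}

\section{Introduction}

This paper concerns the analysis of a sorting algorithm in the cache-oblivious model of Frigo et al.~\cite{FLPR}.
The algorithm, SquareSort, is due to Kouck\'y and Mat\v{e}jka~\cite{KM}.
It cuts its input into about $\sqrt n$ columns and sorts them recursively, distributes the items into about $\sqrt n$ buckets delimited by random pivots, and sorts the buckets recursively.
We give a new proof of their main result, for the same algorithm and with the same bound.

\begin{theorem}[Informal; \cite{KM}]\label{t-informal}
With blocks of size $B$ and a cache of size $M\ge B^2$, larger than an absolute constant, the expected number of IO's of SquareSort on $n$ distinct items is $O(1+\frac nB\max(1,\log_{M/B}n))$.
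For $n\ge M/B$ this is $O(\frac nB\log_{M/B}n)$.
\end{theorem}

The difficulty is that the buckets have random sizes.
Related algorithms control these sizes by design.
The deterministic sample sort of Blelloch, Gibbons and Simhadri~\cite{BGS}, which has the same outline and a similar recursive transposition, chooses pivots that make every bucket small.
The randomized algorithm of Sharma and Sen~\cite{SS} partitions again whenever some bucket is too large.
SquareSort never checks whether its buckets are balanced.

The only earlier proof of Theorem~\ref{t-informal} that we know is the original one.
It bounds both tails of the bucket size \cite[Propositions 3.4 and 3.5]{KM} and uses them to estimate sums of the type $\sum n_i\log n_i$ over the bucket sizes \cite[Lemma 3.6 and Corollary 3.7]{KM}.
The resulting induction step applies only to sizes above roughly $M^3$.
Smaller inputs are handled by union bounds over two levels of the recursion, with a polynomial worst-case time bound paying for the event that they fail \cite[Lemma 3.8 and Proposition 3.3]{KM}.

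We need none of these six statements.
To solve the recurrence we use a single fact about the distribution of the buckets: the bucket of any fixed item has expected size at most $3\sqrt n$.
This suffices because we bound the cost per item by a function that is both \emph{concave} and \emph{non-negative}.
Let $s=\Theta(M)$ be the size up to which a call fits in the cache.
The natural candidate, $2\log_s x-1=2\log_s(x/\sqrt s)$, is negative on tiny buckets.
The proof in~\cite{KM} truncates it to $2\max(\log_s x,1)-1$, which is no longer concave.
We take instead
\[
f(x)=\log_s\left(1+\frac{x}{\sqrt s}\right).
\]
Concavity takes care of unusually large buckets, non-negativity takes care of unusually small ones, and the induction step works for every $n>s$.

Following the sub-problem of a fixed item is familiar from the analysis of QuickSort.
Averaging over sub-problems instead of bounding the largest one is a theme of Clarkson and Shor~\cite{CS}, and Karp~\cite{Karp} analyzes probabilistic recurrences using only expected sub-problem sizes.
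Our contribution is the choice of $f$ and the induction in Lemma~\ref{l-solve}.
The estimates for a single call (Lemma~\ref{l-skew}, Proposition~\ref{p-small} and Section~\ref{s-rec}) follow the ideas of~\cite{KM}.
We prove them here in a shorter form, so the paper is self-contained.

\subsection{Cache-oblivious analysis}

Memory is divided into blocks of $B$ cells, and a cell holds an item, an integer or a pointer.
A cell can be accessed only while its block is in the cache, which has room for $M/B$ blocks.
An \emph{IO} moves one block into or out of the cache.
The algorithm knows neither $M$ nor $B$.

As in~\cite{FLPR,KM}, paging is optimal, so any paging strategy that we describe gives an upper bound.
In particular, we may cut an execution into pieces and start each piece with an empty cache.
It is enough to count loads, since write-backs at most double the total.
Throughout we assume
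\[
M\ge B^2\qquad\text{and}\qquad M\ge M_0,
\]
where $M_0$ is a sufficiently large absolute constant.
Thus the number of cache blocks is at least $B$ and at least $\sqrt{M_0}$.
All constants hidden in $O(\cdot)$ are absolute.

\subsection{Memory management}

We keep the conventions of~\cite{KM}.
Arrays are contiguous and are passed by pointer.
Parameters, local variables and local arrays live on one contiguous call stack.

\section{The algorithm}

We recall the algorithm of~\cite{KM}.
Buckets are half-open intervals, as in the text of that paper; we follow the text where the pseudo-code there treats the endpoints differently.

\subsection{Description of SquareSort}

A call of \emph{size} $n$ sorts $n$ distinct items from an array $A$ into an array $D$, and it may overwrite $A$.
If $n\le16$ it sorts them directly.
Otherwise it sets $m=\lceil\sqrt n\rceil$ and proceeds as follows.

\begin{enumerate}
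\item Cut $A$ into $m$ consecutive \emph{columns} of $m$ items, the last ones possibly shorter or empty.
Let $col[i]$ be the first position of column $i$, and $colEnd[i]$ the position just after it.
Recursively sort each column into the same positions of $D$.

\item Draw $m-1$ items independently and uniformly, and sort them by MergeSort.
Start the step over if some item was drawn twice or if the minimum of $D$ was drawn.
(The minimum is found among the first items of the columns.)
This gives \emph{pivots} $p_1<\dots<p_{m-1}$.
With $p_0=-\infty$ and $p_m=\infty$, \emph{bucket} $j$ consists of the items in $[p_{j-1},p_j)$.

\item Count the items of each bucket, by scanning each sorted column together with the array of pivots and an array of $m$ counters.
By prefix sums, set $buc[j]$ to one plus the total size of buckets $1,\dots,j-1$.

\item Call $\SkewTranspose(\{1,\dots,m\},\{1,\dots,m\})$, which moves the items from $D$ to $A$ and lays them out bucket after bucket.

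\item Recursively sort each bucket from $A$ into the same positions of $D$.
\end{enumerate}

By symmetry, the pivots form a uniformly random $(m-1)$-subset of the $n-1$ non-minimal items.
We call the $2m$ recursive calls the \emph{children}, and we denote their sizes by $n_1,\dots,n_{2m}$.
Every item belongs to two children, its column and its bucket.
No bucket is empty, and $m\le n-m+1$ for $n>16$.
Hence
\begin{equation}\label{e-children}
\sum_{i=1}^{2m}n_i=2n\qquad\text{and}\qquad n_i\le n-m+1<n\quad\text{for all }i.
\end{equation}

\subsection{Skew transposition}

The procedure $\SkewTranspose(I,J)$ gets an interval $I$ of columns and an interval $J$ of buckets.
If $|I|,|J|\ge4$, it splits each interval into a first and a second half, rounding the length of the first half down.
It then calls itself on $(I_1,J_1)$, $(I_2,J_1)$, $(I_1,J_2)$ and $(I_2,J_2)$, in this order.
Otherwise, for each $j\in J$ in increasing order and each $i\in I$, it runs the loop
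\begin{quote}
\textbf{while} $col[i]<colEnd[i]$ and $D[col[i]]<p_j$:\\
\hspace*{2em}copy $D[col[i]]$ to $A[buc[j]]$, and increment $col[i]$ and $buc[j]$.
\end{quote}
Each pair $(i,j)$ is handled once, and each column meets the buckets in increasing order.
As the columns are sorted, the loop for $(i,j)$ moves exactly the items of column $i$ that belong to bucket $j$.

\subsubsection{Analysis of SkewTranspose}

As in~\cite{KM}, we adapt the analysis of matrix transposition from~\cite{FLPR}.

\begin{lemma}\label{l-skew}
For every choice of pivots, Step 4 causes $O(m+n/B)$ IO's.
\end{lemma}

\begin{proof}
Let $h=\lfloor M/(8B)\rfloor$.
Our assumptions on $M$ give $h\ge4$ and $h\ge B/16$.
At depth $e$ of the recursion, every interval has length $\lfloor m/2^e\rfloor$ or $\lceil m/2^e\rceil$.
Let $d\ge0$ be the least integer with $m/2^d\le h$, and call the $4^d$ calls at depth $d$ \emph{tiles}.
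A tile has at most $k=\lceil m/2^d\rceil\le h$ columns and at most $k$ buckets.

During a tile we keep in the cache the blocks of $col[i]$, $colEnd[i]$ and $D[col[i]]$ for each of its columns, the blocks of $p_j$, $buc[j]$ and $A[buc[j]]$ for each of its buckets, and the $O(\log k)$ stack cells that it uses.
This takes at most $6h+O(\log h)\le M/B$ blocks, since $M_0$ is large.
After $O(k)$ initial loads, we load a block only when some $col[i]$ or $buc[j]$ advances over a block boundary.
A pointer that advances by $t$ does so at most $1+t/B$ times.
So a tile that moves $x$ items costs $O(k+x/B)$.

Each item is moved once, and the fewer than $4^d$ calls above the tiles make $O(1)$ memory accesses each.
The total is therefore $O(4^dk+n/B)$.
If $d=0$, then $4^dk=m$.
Otherwise $2^d<2m/h$, so $4^dk\le 4m^2/h=O(n/B)$.
\end{proof}

\section{Analysis of SquareSort}

Let $T(n)$ be the expected number of IO's of a call of size $n$ started with an empty cache, for the worst input and the worst placement of the arrays and the stack.
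We will show that there are absolute constants $\alpha,c_1,c_L>1$ such that, with $s=M/\alpha$,
\begin{equation}\label{e-rec}
T(n)\le
\begin{cases}
c_1\left(1+\frac nB\right) & \text{if } n\le s,\\[4pt]
c_L\frac nB+\E\Bigl[\sum_{i:\,n_i>s}T(n_i)\Bigr] & \text{if } n>s.
\end{cases}
\end{equation}
Children of size at most $s$ do not appear in the sum, because their parent pays for them.
From~\eqref{e-rec} we will derive the main theorem.

\begin{theorem}\label{t-main}
There are constants $c\ge64$, $\alpha>1$ and $M_0$ such that for all $B\ge1$, $M\ge\max(B^2,M_0)$ and $n\ge1$, SquareSort on $n$ distinct items satisfies
\[
T(n)\le\frac{cn}{B}\bigl(2\max(\log_{M/\alpha}n,1)-1\bigr)+\frac c{16}.
\]
\end{theorem}

Theorem 3.1 of~\cite{KM} asserts this inequality for $M\ge B^2$ and $B>\beta$, where $\beta>\alpha$ is a constant.
It follows by taking $\beta=\max(\alpha+1,\sqrt{M_0})$.
Theorem~\ref{t-informal} follows as well: for $M_0\ge\alpha^2$ we have $\log_{M/\alpha}n\le2\log_Mn\le2\log_{M/B}n$.

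We begin with the first case of~\eqref{e-rec}.

\begin{proposition}\label{p-small}
There are constants $\alpha,c_1>1$ such that a call of size $n\le M/\alpha$, including all its recursive calls, always causes at most $c_1(1+n/B)$ IO's.
\end{proposition}

\begin{proof}
For some constant $b$, a call of size at most $16$ uses at most $b$ stack cells, and a larger call uses at most $b(m-1)$ of them apart from its children.
This includes the space for $\SkewTranspose$ and for Step 2, whose rounds reuse the same cells.
By induction and~\eqref{e-children}, the whole call uses at most $b(n+1)$ stack cells, because $b(m-1)+b(n-m+2)=b(n+1)$.

So the call touches only three contiguous ranges, in $A$, in $D$ and on the stack, and they meet at most $(b+2)n/B+b+6$ blocks.
With $\alpha=2(b+2)$ this is at most $M/(2B)+b+6\le M/B$, as $M_0$ is large.
Hence each of these blocks has to be loaded only once.
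\end{proof}

We fix this $\alpha$ and take $M_0\ge2^{16}\alpha$, so that $s\ge2^{16}$.

\subsection{Establishing recurrence~(\ref{e-rec})}\label{s-rec}

Consider a call of size $n>s$.
Each of the following costs $O(m+n/B)$ IO's in expectation.

\begin{itemize}
\item \emph{Choosing the pivots.}
In one round of Step 2, MergeSort makes fewer than $m$ merges, of total length $O(m\log m)=O(n)$, and a merge of length $\ell$ costs $O(1+\ell/B)$.
The rest of the round makes $O(m)$ memory accesses.
A round fails with probability at most
\[
\frac1n\left(\binom{m-1}2+(m-1)\right)=\frac{m(m-1)}{2n}\le\frac{n+\sqrt n}{2n}\le\frac58,
\]
so the expected number of rounds is less than $3$.

\item \emph{Forming the buckets.}
Step 3 makes $m$ scans that cost $O(1+m/B)$ each, and Step 4 is covered by Lemma~\ref{l-skew}.
Setting up the pointers, taking prefix sums and issuing the $2m$ calls require $O(m)$ memory accesses.

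\item \emph{Running the children of size at most $s$.}
There are at most $2m$ of them and their total size is at most $2n$, so the bound follows from Proposition~\ref{p-small}.
\end{itemize}

Since $n>B^2/\alpha$, we have $m\le2\sqrt n\le2\sqrt\alpha\cdot n/B$.
So these costs add up to at most $c_Ln/B$ for a constant $c_L$.
Each remaining child uses fresh randomness, so its expected cost, given everything that precedes it, is at most $T(n_i)$.
This proves~\eqref{e-rec}.

\subsection{Expected size of the bucket of an item}

\begin{proposition}\label{p-bucket}
In a call of size $n>16$, the bucket containing any fixed item has expected size at most $3\sqrt n$.
\end{proposition}

\begin{proof}
Identify the items with their ranks, and let $q=\frac{m-1}{n-1}\ge\frac1{\sqrt n+1}$.
Items $y$ and $y+d$ share a bucket exactly when none of $y+1,\dots,y+d$ is a pivot.
Given that the first $r$ of these are not pivots, the next one is a pivot with probability $\frac{m-1}{n-1-r}\ge q$.
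So the two items share a bucket with probability at most $(1-q)^d$.
A fixed item has at most two items at each distance $d\ge1$.
Hence the expected size of its bucket is at most
\[
1+2\sum_{d\ge1}(1-q)^d=\frac2q-1\le2\sqrt n+1\le3\sqrt n.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}

The next lemma solves the recurrence.
As before, $n_1,\dots,n_{2m}$ are the sizes of the children of a call of size $n$.

\begin{lemma}\label{l-solve}
Let $s\ge2^{16}$ and $a>0$.
If $T(n)\le an+\E\bigl[\sum_{i:\,n_i>s}T(n_i)\bigr]$ for all $n>s$, then $T(n)\le4an\log_sn$ for all $n>s$.
\end{lemma}

\begin{proof}
The function $f(x)=\log_s(1+x/\sqrt s)$ is non-negative, increasing and concave for $x\ge0$.
For $n>s$ we have $1+3\sqrt{n/s}\le4\sqrt{n/s}$, and therefore
\begin{equation}\label{e-drop}
2f(3\sqrt n)\le\log_s\frac{16n}{s}=\log_s\frac n{\sqrt s}-\frac12+\log_s16\le f(n)-\frac14 .
\end{equation}

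For an item $y$, let $X_y$ be the size of its column and $Y_y$ the size of its bucket.
Then $X_y\le m\le3\sqrt n$.
By Jensen's inequality and Proposition~\ref{p-bucket}, $\E[f(Y_y)]\le f(\E[Y_y])\le f(3\sqrt n)$.
Summing over items instead of children, we get
\begin{equation}\label{e-jensen}
\E\Bigl[\sum_{i=1}^{2m}n_if(n_i)\Bigr]=\sum_y\E\bigl[f(X_y)+f(Y_y)\bigr]\le2nf(3\sqrt n)\le nf(n)-\frac n4,
\end{equation}
where the last step is~\eqref{e-drop}.

We now show by strong induction that $T(n)\le4anf(n)$ for all $n>s$.
All children are smaller than $n$, so the hypothesis applies to those with $n_i>s$.
(For the least $n>s$ there are none.)
Since $f\ge0$, we may add the other children to the sum, and~\eqref{e-jensen} gives
\[
T(n)\le an+4a\E\Bigl[\sum_{i=1}^{2m}n_if(n_i)\Bigr]\le an+4anf(n)-an=4anf(n).
\]
Finally, $1+n/\sqrt s\le n$, so $f(n)\le\log_sn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
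Let $c=\max(64,16c_1,4c_L)$ and recall that $s=M/\alpha\ge2^{16}$.
For $n\le s$, recurrence~\eqref{e-rec} gives $T(n)\le\frac{cn}B+\frac c{16}$, which is the claim.
For $n>s$, we apply Lemma~\ref{l-solve} with $a=c_L/B$.
As $\log_sn\ge1$, we obtain
\[
T(n)\le\frac{4c_Ln}B\log_sn\le\frac{cn}B(2\log_sn-1).\qedhere
\]
\end{proof}

\end{document}
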